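# Multiplicative Bounds for Truncated Max-of-Convex Models with Convex Data Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Truncated max-of-convex models (TMCM) are high-order random fields whose clique potentials sum $m$ truncated distances between ordered labels. For cliques of size at most $C$ and truncation $M$, Pansari and Kumar give the multiplicative bound $O(mC)$ for the linear distance. For the quadratic distance with $m=1$, they give $O(C\sqrt M)$. We study how far these bounds can be improved when the unary potentials are convex, as they are in denoising and inpainting.

With $h$ labels, we give a randomized polynomial-time algorithm whose bound is $O(\log(2+h/M))$ for the linear distance and $O(\log(2+h/M)+M^{1/4}/\sqrt{\log 2M})$ for the quadratic distance. Neither bound depends on $C$ or $m$, and both hold against every comparison labeling. We prove that both are optimal up to constant factors among guarantees of this form, provided that $h>M$ and $C\ge m\log(2+h/M)$. The lower bounds assume the Unique Games Conjecture and NP $\ne$ RP, and they hold already for least-squares data terms with missing pixels.

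## 1 Introduction

Truncated max-of-convex models were introduced by Pansari and Kumar [1] to impose piecewise smoothness on large groups of pixels. They are minimized by range expansion, whose guarantee deteriorates linearly with the clique size. For a superpixel with a thousand pixels, this guarantee says little.

For arbitrary unary potentials, such a dependence on the clique size is unavoidable [8, 9]. However, the hard instances allow each variable an arbitrary set of labels, and image restoration produces nothing of the kind. In the denoising and inpainting experiments of [1], an observed pixel pays its squared distance from the observed intensity. We therefore ask for the best multiplicative bound when the unary potentials are convex.

We obtain three results for the linear and quadratic distances.

- **An algorithm.** We round a linear program by giving each variable a label near the midpoint of two opposite quantiles. For convex unary potentials, this replaces the clique size by the logarithm of the number of labels. In the quadratic case it also replaces the factor $\sqrt M$ by an additive term $M^{1/4}/\sqrt{\log 2M}$ (Proposition 1).
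- **The logarithm is necessary.** For least-squares data terms, no polynomial-time algorithm beats the order $\min\{C/m,\log(2+h/M)\}$ against every comparison labeling (Proposition 2).
- **The fourth root is necessary.** For the quadratic distance and $h>M$, the term $M^{1/4}/\sqrt{\log 2M}$ is needed even for pairwise models and for the ordinary approximation ratio (Proposition 2).

The two lower bounds assume the Unique Games Conjecture (UGC) [14] and NP $\neq$ RP. A proof of the UGC was recently released [15]. We keep it as an explicit hypothesis.

## 2 Related Work

Pairwise models with untruncated convex distances can be minimized exactly [6, 7]. With truncation, the linear distance admits constant bounds [2, 3, 4] and the quadratic distance admits $O(\sqrt M)$ [3, 4]. The high-order bounds quoted in the abstract are Propositions 3–5 of [1]. The bound for parsimonious labeling [5] also grows with the clique size. All these approximation results allow arbitrary unary potentials, and we know of no better published bounds for TMCM with convex ones.

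Ene and Vondrák [8] and Mirzakhani and Vondrák [9] showed that hypergraph labeling with $k$ labels and cliques of size $k$ is Unique-Games-hard to approximate within any factor below $k-1$. Our first construction borrows their lattice of cells, together with the observation from [9] that neighboring cells share a vertex. Their label lists are not convex. We replace them by squared distances on $k$ geometrically increasing scales.

Rounding all variables with a common quantile comes from Chekuri et al. [3]. The inequality behind our second construction is a discrete relative of one due to Bourgain and Nguyen [13]. The passage from integrality gaps to hardness follows Manokaran et al. [10] and Ene et al. [11], with an influence argument in the style of Chawla et al. [12]. We prove the version we need, since it must track unary and clique costs separately.

## 3 Truncated Max-of-Convex Models with Convex Data Terms

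**Energy.** Each variable $a\in\mathcal V$ takes one of $h$ consecutive integer labels. Let $M\geq1$ be an integer, let $d(y)=|y|$ or $d(y)=y^2$, and put $\phi(y)=\min\{d(y),M\}$. A clique $\mathbf c$ has size $c$ with $2m\le c\le C$, and weight $\omega_{\mathbf c}\ge0$. If its sorted labels are $p_1\le\dots\le p_c$, its potential is
$$\theta_{\mathbf c}(\mathbf x)=\omega_{\mathbf c}\sum_{i=1}^m\phi(p_{c-i+1}-p_i).$$
The energy is $E=U+P$, where $U(\mathbf x)=\sum_a\theta_a(x_a)$ and $P(\mathbf x)=\sum_{\mathbf c}\theta_{\mathbf c}(\mathbf x)$.

**Data Terms.** The model has *convex data terms* if every $\theta_a$ is convex. It has *least-squares data terms* if every $\theta_a$ is either zero or $(x-I_a)^2$ for some label $I_a$.

**Multiplicative Bounds.** An algorithm has multiplicative bound $B$ if its output $\hat{\mathbf x}$ satisfies
$$\mathbb E\,E(\hat{\mathbf x})\le U(\mathbf x)+B\,P(\mathbf x)\qquad\text{for every labeling }\mathbf x.\tag{1}$$
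In [1] the inequality is stated for a minimizer $\mathbf x$, but the arguments there never use minimality. We use the form (1) throughout.

**Notation.** Logarithms are in base 2, and $\lesssim$ hides an absolute constant. We set
$$\tau=1\quad\text{(linear distance)},\qquad \tau=\frac{M^{1/4}}{\sqrt{\log 2M}}\quad\text{(quadratic distance)}.$$
In both cases $\tau\gtrsim1$. For a non-negative vector $v$, let $T(v)$ be the sum of its $m$ largest entries. The function $T$ is monotone and subadditive, and $T(v)=\min_{t\ge0}\{mt+\sum_a(v_a-t)^+\}$. The quantile function of a distribution $\mu$ is $Q_\mu(u)=\min\{x:\mu(\le x)\ge u\}$.

**Why Range Expansion Does Not Suffice.** Let $m=1$, let $h'$ be the interval length, and take labels $\ell_1,\dots,\ell_C$ spaced $h'+2M$ apart. Put $C$ variables without data terms in one clique of weight 1. Join variable $a$ by an edge of weight 1 to a partner that is pinned at $\ell_a$ by the term $CM(x-\ell_a)^2$.

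The labeling $x_a=\ell_a$ has energy $M$. Placing all $C$ variables at $\ell_1$ gives energy $(C-1)M$, and no range expansion improves on it. Indeed, a move can reduce the cost of at most one edge, and it then pays $M$ either on the large clique or on the first edge. Thus range expansion has local minima of ratio $C-1$ with convex data terms and only $O(C(h'+M))$ labels.

## 4 Optimization via Midpoint Rounding

### 4.1 Relaxation of the Energy Function

The relaxation has a distribution $\mu_a$ over the labels for each variable. Each clique also keeps its own copy $\nu_{\mathbf c,a}$ for every member $a$. The clique pays the untruncated potential on its copies, plus a penalty for their distance from the originals.

The penalty is
$$F_{\mathbf c}=M\,T\big((\varepsilon_{\mathbf c,a})_{a\in\mathbf c}\big),\qquad \varepsilon_{\mathbf c,a}=\max_i|\mu_a(\ge i)-\nu_{\mathbf c,a}(\ge i)|.$$
For the untruncated potential we use a fractional version of the graph in [1]. Let $r_{ii}=1$. For $i<j$, let $r_{ij}=0$ in the linear case and $r_{ij}=2$ in the quadratic case. Define
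$$G_{\mathbf c}=\sum_{i\le j}r_{ij}\min_{\alpha,\beta\in[0,1]}\Big\{\sum_{a\in\mathbf c}\big(\alpha-\nu_{\mathbf c,a}(\ge i)\big)^++\sum_{a\in\mathbf c}\big(\nu_{\mathbf c,a}(\ge j)-\beta\big)^++m(\beta-\alpha)^+\Big\}.$$
Write $\theta^\infty(\mathbf x)=\sum_{i\le m}d(p_{c-i+1}-p_i)$.

**Lemma 1.** *(a) $G_{\mathbf c}\ge\int_0^1\theta^\infty\big((Q_{\nu_{\mathbf c,a}}(u))_{a\in\mathbf c}\big)\,du$.*

*(b) If every $\mu_a$ is the point mass at $x_a$, the copies can be chosen so that $\omega_{\mathbf c}(F_{\mathbf c}+G_{\mathbf c})\le3\theta_{\mathbf c}(\mathbf x)$.* (Proof in Appendix A.)

For a parameter $\kappa$ fixed below, we solve
$$\min_{\mu,\nu}\ \sum_a\mathbb E_{x\sim\mu_a}\theta_a(x)+\kappa\sum_{\mathbf c}\omega_{\mathbf c}(F_{\mathbf c}+G_{\mathbf c}).\tag{2}$$
This is a linear program of polynomial size.

### 4.2 Rounding an Interval

We define a random map $f$ that selects a label from an integer interval $[l,r]$. In a long interval, it snaps the midpoint to a coarse grid. In a short interval, it follows the midpoint along a staircase of random steepness. This randomness is what saves the factor $\sqrt{\log 2M}$.

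**Parameters.** In the linear case, let $W=Y=M$ and $V=1$. In the quadratic case, let $W$ be the least power of two that is at least $M/\tau$, and let $Y=\lceil M^{9/16}\rceil$ and $V=M^{1/16}$.

**Random Choices.** Draw the following independently and uniformly: $\xi\in[0,1)$, $\rho\in[1,2]$, $\zeta\in[0,Y)$, and a power of two $v\in[1,V]$.

Let $S$ be a continuous function with slope $v$ on $[0,Y/v]+Y\mathbb Z$ and slope zero elsewhere. Choose its additive constant so that the $Y$-periodic function $e(t)=S(t)-t$ has mean zero. Then $|e|\le Y$, and $e$ is $v$-Lipschitz.

**The Map.** Let $s=r-l$ and $o=(l+r)/2$.

- If $s<2\rho W$ (the *fine level*), set $f(l,r)=\big\lfloor o+\min\{1,\tfrac{s}{2Y}\}\,e(o+\zeta)+\xi\big\rfloor$.
- Otherwise, let $j\ge0$ be the largest integer with $s\ge2^{j+1}\rho W$ (*coarse level* $j$). With $g=2^jW$, set $f(l,r)=g\lfloor o/g+\xi\rfloor$.

At the fine level, $o$ is displaced by at most $s/2$ and then rounded to an adjacent integer. At a coarse level, it is displaced by less than $g\le s/2$. Every displacement has mean zero. Hence
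$$f(l,r)\in[l,r],\qquad\mathbb E f(l,r)=(l+r)/2.\tag{3}$$

To measure the stability of $f$ at $[l,r]$, define for integers $\Delta\ge0$
$$N(\Delta)=\max\big\{\phi(f(l',r')-f(l,r)):\ l'\le r',\ |l'-l|\le\Delta,\ |r'-r|\le\Delta\big\}.$$
This is a random non-decreasing function of $\Delta$. Also define
$$\Psi(s)=\log(s+W)+\tau\min\{s/W,5\}+\tau\min\{s/Y,5\}.$$

**Lemma 2.** *(a) $\mathbb E N(\Delta)\lesssim\tau\,d(\Delta)$.*

*(b) If $0\le s_-\le r-l\le s_+$ and $\Delta\le2(s_+-s_-)$, then $\mathbb EN(\Delta)\lesssim M\,(\Psi(s_+)-\Psi(s_-))$.* (Proof in Appendix B.)

### 4.3 Multiplicative Bounds

**Algorithm 1** (midpoint rounding).

1. Solve (2).
2. Draw one map $f$ and, independently, one uniform $u\in(0,\frac12)$.
3. Output $\hat x_a=f\big(Q_{\mu_a}(u),Q_{\mu_a}(1-u)\big)$ for every variable $a$.

**Lemma 3.** *There is an absolute constant $\kappa_0$ with the following property. For $\kappa=\kappa_0(\log(2+h/M)+\tau)$, steps 2 and 3 applied to any feasible point of (2) give $\mathbb E\,\theta_{\mathbf c}(\hat{\mathbf x})\le\kappa\,\omega_{\mathbf c}(F_{\mathbf c}+G_{\mathbf c})$ for every clique.* (Proof in Appendix C.)

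**Proposition 1.** *For the linear or quadratic distance, convex data terms, and all $m$ and $C$, Algorithm 1 runs in polynomial time and has multiplicative bound $O(\log(2+h/M)+\tau)$.*

*Proof.* A convex function lies below its chord. So by (3), the expectation of $\theta_a(\hat x_a)$ given $u$ is at most the average of $\theta_a(Q_{\mu_a}(u))$ and $\theta_a(Q_{\mu_a}(1-u))$. Averaging over $u$ gives $\mathbb E\,\theta_a(\hat x_a)\le\mathbb E_{\mu_a}\theta_a$.

Together with Lemma 3, this bounds $\mathbb E\,E(\hat{\mathbf x})$ by the optimum of (2). By Lemma 1(b), that optimum is at most $U(\mathbf x)+3\kappa P(\mathbf x)$ for every $\mathbf x$. ∎

## 5 Optimality of the Bounds

### 5.1 From Examples to Hardness

A *gap instance* is a finite TMCM with $m=1$, rational weights, and data terms $w_a(x-I_a)^2$, where $w_a\ge0$ and $I_a$ is a label. It comes with a *fractional solution*, which consists of:

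- a set $\Omega$ whose size is a power of two;
- a map $\lambda_a$ from $\Omega$ to the labels for each variable $a$;
- a permutation $\pi_{\mathbf c,a}$ of $\Omega$ for each clique $\mathbf c$ and each $a\in\mathbf c$.

With $\varpi$ uniform in $\Omega$, put
$$U^\circ=\sum_a\mathbb E\,\theta_a(\lambda_a(\varpi)),\qquad P^\circ=\sum_{\mathbf c}\mathbb E\,\theta_{\mathbf c}\big((\lambda_a(\pi_{\mathbf c,a}\varpi))_{a\in\mathbf c}\big).$$
Let $\mathrm{OPT}$ denote the minimum energy of the instance.

**Lemma 4.** *Assume the UGC. Fix a gap instance with cliques of size at most $C_0$, an integer $m\ge1$, and $\eta>0$. Consider TMCM with parameter $m$, the same labels and $\phi$, least-squares data terms, and cliques of size at most $mC_0$. After the energy is divided by a known positive number, it is NP-hard to distinguish the following two cases:*

- *some labeling has $U=U^\circ$ and $P\le P^\circ+\eta$;*
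- *every labeling has $E\ge\mathrm{OPT}-\eta$.*

(Proof in Appendix D.)

### 5.2 Dependence on the Number of Labels

The construction hides $k$ signals at the scales $2M,4M,\dots,2^kM$. A fractional solution exploits all of them for the price of one. An integral labeling cannot exploit them at all.

Let $n=4^k$. Draw signs $\sigma\in\{\pm1\}^k$ uniformly. Independently, draw independent geometric variables $y_1,\dots,y_k\in\{0,1,2,\dots\}$ with means $n_j=n/4^j$. Write $z=\sigma y$ for the coordinatewise product.

There is one variable for each point of $\mathbb Z^k$, and the labels are the integers in $[-2^{k+1}M,2^{k+1}M]$. Define
$$I_z=\sum_{j=1}^k\operatorname{sgn}(z_j)2^j,\qquad \operatorname{cell}(\sigma,y)=\{\sigma y,\ \sigma(y+e_1),\dots,\sigma(y+e_k)\},$$
where $e_j$ is the $j$-th unit vector and $\operatorname{sgn}(0)=0$. The cells are the cliques, and the energy is
$$E(\mathbf x)=\mathbb E\Big(\frac{x_z}{M}-I_z\Big)^2+\frac{128n}{M}\,\mathbb E\,\phi\Big(\max_{\operatorname{cell}(\sigma,y)}x-\min_{\operatorname{cell}(\sigma,y)}x\Big).\tag{4}$$

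**Lemma 5.** *For either distance, the all-zero labeling minimizes (4). A finite truncation of (4) is a gap instance with cliques of size $k+1$ and $\mathrm{OPT}>U^\circ+\frac{k}{129}P^\circ$.* (Proof in Appendix E.)

### 5.3 Dependence on the Truncation Factor

Let the distance be quadratic, let $R=\lceil\sqrt M\rceil$, and take $W$ as in Section 4.2. The variables are $1,\dots,6W$ and the labels are $0,\dots,W$.

The first $2W$ variables have data term $Mx^2$, the last $2W$ have data term $M(x-W)^2$, and the others have none. Consecutive variables are joined by an edge of weight 1. In addition, every pair $t<t'$ is joined by an edge of weight $R/(W(t'-t)^2)$.

A labeling must therefore climb from $0$ to $W$. The first family of edges makes a jump expensive, and the second makes a gradual climb expensive at every speed.

**Lemma 6.** *For all sufficiently large $M$, this instance has $\mathrm{OPT}\ge M/144$. It has a fractional solution with $U^\circ=0$ and $P^\circ\lesssim M/\tau$.* (Proof in Appendix F.)

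### 5.4 Lower Bounds

**Proposition 2.** *Assume the UGC and NP $\ne$ RP. There is an absolute constant $c_0>0$ with the following property. Fix the linear or quadratic distance, and integers $M,m\ge1$, $C\ge2m$ and $h>M$. Then no randomized polynomial-time algorithm for TMCM with least-squares data terms has multiplicative bound*
$$c_0\big(\min\{C/m,\ \log(2+h/M)\}+\tau\big).$$
*Moreover, none has ordinary approximation ratio $c_0\tau$, even when $C=2m$.*

*Proof.* Suppose that a gap instance satisfies $U^\circ+BP^\circ<\mathrm{OPT}$. Choose $\eta$ so that $U^\circ+B(P^\circ+\eta)<\mathrm{OPT}-2\eta$, and run an algorithm with bound $B$ on the instances of Lemma 4. Energies are non-negative. So in the first case, Markov's inequality shows that the output has energy below $\mathrm{OPT}-\eta$ with constant probability. In the second case this never happens. Thus NP = RP. If $U^\circ=0$, the same argument applies to an algorithm with approximation ratio $B$.

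Enlarging the label range does not change $\mathrm{OPT}$, because clamping labels to the original range increases no potential. We may therefore use Lemma 5 with
$$k=\min\{\lfloor C/m\rfloor-1,\ \lfloor\log(h/M)\rfloor-3\}$$
whenever $k\ge1$. For the quadratic distance and large $M$, we may also use Lemma 6, since then $W\le M<h$.

If $k<1$, the minimum in the statement is $O(1)$. If the distance is linear or $M$ is bounded, then $\tau=O(1)$. These cases are covered by the trivial lower bound 1. The largest of these lower bounds is at least a constant times the claimed sum. ∎

Under its hypotheses, Proposition 2 matches Proposition 1 whenever $C\ge m\log(2+h/M)$:

| Distance | Bound in [1] | Best bound for convex data terms and such $C$ |
|---|---|---|
| Linear | $O(mC)$ | $\Theta(\log(2+h/M))$ |
| Quadratic | $O(C\sqrt M)$ for $m=1$ | $\Theta\big(\log(2+h/M)+M^{1/4}/\sqrt{\log 2M}\big)$ |

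The two propositions also match for every $C$ when $\log(2+h/M)\lesssim\tau$. In that range of $h>M$, the pairwise truncated quadratic model with non-negative convex data terms has approximation threshold $\Theta(M^{1/4}/\sqrt{\log 2M})$.

## 6 Discussion

For large cliques, convex data terms change the parameter that governs the multiplicative bound of TMCM. It is no longer the clique size, but the number of scales between $M$ and $h$.

Our results have three limitations. The logarithmic lower bound concerns guarantees of the form (1), and we do not claim it for guarantees that compare only with a minimizer. For small cliques and very many labels, our upper and lower bounds need not match. Finally, Algorithm 1 solves a linear program, and we have not evaluated it experimentally. It would be interesting to attain its bounds with a sequence of graph cuts.

## Appendix A: Proof of Lemma 1

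**(a)** For labels $l\le r$ we have $d(r-l)=\sum_{l<i\le j\le r}r_{ij}$. Summing over the $m$ nested pairs gives the identity underlying Lemma 1 of [1]:
$$\theta^\infty(\mathbf x)=\sum_{i\le j}r_{ij}\min\big\{m,\ \#\{a:x_a<i\},\ \#\{a:x_a\ge j\}\big\}.$$
For point masses, the four binary choices of $(\alpha,\beta)$ in $G_{\mathbf c}$ give these three quantities and the sum of the last two. So restricting $(\alpha,\beta)$ to binary values gives exactly $\theta^\infty$.

For general distributions, apply the identity
$$(s-t)^+=\int_0^1\big(\mathbf 1[s>1-u]-\mathbf 1[t>1-u]\big)^+du\qquad(s,t\in[0,1])$$
to every term of $G_{\mathbf c}$. Since $\nu(\ge i)>1-u$ exactly when $Q_\nu(u)\ge i$, the integrand is at least $\theta^\infty$ of the quantiles.

**(b)** Let $j$ be the number of $i\le m$ with $d(p_{c-i+1}-p_i)>M$. Then $\theta_{\mathbf c}(\mathbf x)\ge\omega_{\mathbf c}jM$.

If $j=m$, let all copies be the same point mass. Then $G_{\mathbf c}=0$ and $F_{\mathbf c}\le mM$.

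If $j<m$, let $\nu_{\mathbf c,a}$ be the point mass at $x_a$ clamped to $[p_{j+1},p_{c-j}]$. At most $2j$ labels change, so $F_{\mathbf c}\le2jM$. The first $j$ pairs now have distance at most $M$, and the other pairs are unchanged. Hence $\omega_{\mathbf c}G_{\mathbf c}\le\theta_{\mathbf c}(\mathbf x)$. ∎

## Appendix B: Proof of Lemma 2

Assume $\Delta\ge1$ and let $s=r-l$. Call the intervals in the definition of $N(\Delta)$ *neighbors*. Their midpoints are within $\Delta$ of $o$, and their lengths are within $2\Delta$ of $s$.

**Change of Level.** Some neighbor has a different level only if a threshold $2^{j+1}\rho W$ lies in $[s-2\Delta,s+2\Delta]$. The $j$-th threshold is uniform on $[2^{j+1}W,2^{j+2}W]$. So the total density of thresholds at a point $t\ge0$ is at most $3/(t+W)$. If $\Delta\le(s+W)/4$, the event therefore has probability at most $24\Delta/(s+W)$.

**Coarse Levels.** At a coarse level we have $g\ge\max\{W,s/8\}$. The probability that some neighbor of the same level receives a different label is at most $2\Delta/g$.

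These two events contribute to $\mathbb EN(\Delta)$ at most a constant times
$$M\min\{1,\Delta/(s+W)\}.\tag{5}$$

**Fine Level.** It remains to treat the case where all neighbors are at the fine level, which requires $s\le4W$. When we pass to a neighbor:

- the midpoint changes by at most $\Delta$;
- the value of $e$ changes by at most $v\Delta$;
- the coefficient of $e$ changes by at most $\Delta/Y$.

Since $|e|\le Y$, the label changes by at most $3v\Delta$.

This proves (a). The fine level contributes at most $9V^2d(\Delta)\lesssim\tau d(\Delta)$, and (5) is at most $M\Delta/W\le\tau d(\Delta)$.

For (b), we claim that the fine level contributes at most a constant times
$$M\tau\Big(\mathbf 1[s\le4W]\min\{1,\Delta/W\}+\mathbf 1[s\le4Y]\min\{1,\Delta/Y\}\Big).\tag{6}$$
In the linear case the contribution is at most $\phi(3\Delta)$ and $W=M$, so the claim holds. In the quadratic case our parameters satisfy
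$$M/Y\lesssim\tau^2\lesssim M\tau/W,\qquad \sqrt M\,V\lesssim M\tau/Y.$$
The contribution never exceeds $M\lesssim M\tau$. So it is enough to bound it by $O(\tau^2\Delta)$, or by $O(M\tau\Delta/Y)$ when $s\le4Y$.

*Case I: $\Delta\ge Y$.* The contribution is at most $M\le M\Delta/Y\lesssim\tau^2\Delta$.

*Case II: $\Delta<Y$ and $s\le4Y$.* Since $\phi(t)\le\sqrt M|t|$, the contribution is at most $3\sqrt M\,V\Delta\lesssim M\tau\Delta/Y$.

*Case III: $\Delta<Y$ and $s>4Y$.* Every neighbor has coefficient 1, so a neighbor with midpoint $o'$ receives the label $\lfloor S(o'+\zeta)-\zeta+\xi\rfloor$. All these labels agree unless $[o-\Delta,o+\Delta]+\zeta$ meets a rising part of $S$. Given $v$, this has probability at most $1/v+2\Delta/Y$. So the contribution is at most
$$\mathbb E_v\min\{9v\Delta^2,\ M/v\}+2M\Delta/Y.$$
Summed over all powers of two $v$, the minimum forms two geometric series whose terms are at most $3\Delta\sqrt M$. The number of possible values of $v$ is at least a constant times $\log 2M$. The first term is therefore $O(\Delta\sqrt M/\log2M)=O(\tau^2\Delta)$. The second term is also $O(\tau^2\Delta)$.

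This proves the claim. Now let $D=s_+-s_-$, so that $\Delta\le2D$. Since $\min\{1,t\}\le\log(1+t)$ for $t\geq 0$,
$$\min\{1,D/(s+W)\}\le\log(s_++W)-\log(s_-+W).$$
For $Z\in\{W,Y\}$ we also have
$$\mathbf 1[s\le4Z]\min\{1,D/Z\}\le\min\{s_+/Z,5\}-\min\{s_-/Z,5\}.$$
So the sum of (5) and (6) is at most $2M(\Psi(s_+)-\Psi(s_-))$. ∎

## Appendix C: Proof of Lemma 3

Fix a clique, drop its subscript, and take its weight to be 1. We compare all its variables with one reference label.

**The Reference.** For $t\in(0,1)$, let $z(t)$ be the $\lceil c/2\rceil$-th smallest of the values $Q_{\nu_a}(t)$. The function $z$ is non-decreasing. Put $\delta_a(t)=|Q_{\nu_a}(t)-z(t)|$, and set $\delta_a(t)=0$ outside $(0,1)$.

The $m$ largest deviations from the median occur among the $m$ lowest and the $m$ highest values. Also, $d$ is superadditive on non-negative arguments. Lemma 1(a) therefore gives
$$\int_0^1T\big((d(\delta_a(t)))_a\big)\,dt\le G.\tag{7}$$

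Let $x_0=f(z(u),z(1-u))$, and let $N_u$ be the function $N$ at the interval $[z(u),z(1-u)]$. The length $s(u)=z(1-u)-z(u)$ of this interval is non-increasing in $u$. Since $\phi(t+t')\le2\phi(t)+2\phi(t')$,
$$\theta(\hat{\mathbf x})\le4\,T\big((\phi(\hat x_a-x_0))_a\big).\tag{8}$$

**Splitting the Error.** Let $H$ be a set of $m$ variables with the largest values of $\varepsilon_a$, and let $\varepsilon_0=\min_{a\in H}\varepsilon_a$. Put $\bar\varepsilon_a=\max\{\varepsilon_a,\varepsilon_0\}$. Define
$$A_u(\varepsilon)=\begin{cases}N_u\big(2s(u-\varepsilon)-2s(u+\varepsilon)\big)&\text{if }\varepsilon<u<\frac12-\varepsilon,\\ M&\text{otherwise.}\end{cases}$$
This is non-decreasing in $\varepsilon$. Let $\Delta_a(u)$ be the largest value of $\delta_a$ at the four points $u\pm\bar\varepsilon_a$ and $1-u\pm\bar\varepsilon_a$. We claim that
$$\phi(\hat x_a-x_0)\le A_u(\bar\varepsilon_a)+N_u(2\Delta_a(u)).\tag{9}$$

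Write $\varepsilon=\bar\varepsilon_a$. The claim is trivial unless $\varepsilon<u<\frac12-\varepsilon$. In that case, for $t\in\{u,1-u\}$,
$$Q_{\nu_a}(t-\varepsilon)\le Q_{\mu_a}(t)\le Q_{\nu_a}(t+\varepsilon).$$
Consequently,
$$|Q_{\mu_a}(t)-z(t)|\le z(t+\varepsilon)-z(t-\varepsilon)+\Delta_a(u)\le s(u-\varepsilon)-s(u+\varepsilon)+\Delta_a(u).$$
Now (9) follows, because monotonicity gives $N_u(D+\Delta)\le N_u(2D)+N_u(2\Delta)$.

**First Term of (9).** By Lemma 2(b),
$$\mathbb E A_u(\varepsilon)\lesssim M\varepsilon+M\int_\varepsilon^{1/2-\varepsilon}\big[\Psi(s(u-\varepsilon))-\Psi(s(u+\varepsilon))\big]du,$$
where the integral is omitted if $\varepsilon\ge\frac14$. The integral telescopes to at most $2\varepsilon(\Psi(h)-\Psi(0))$. Since $W\ge M/\tau$,
$$\Psi(h)-\Psi(0)\le\log(1+h/W)+10\tau\lesssim\log(2+h/M)+\tau.$$
By monotonicity, $T((A_u(\bar\varepsilon_a))_a)=\sum_{a\in H}A_u(\varepsilon_a)$. Its expectation is thus $O\big((\log(2+h/M)+\tau)F\big)$.

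**Second Term of (9).** Fix $u$. Whatever $f$ is, the $m$ largest values of $N_u(2\Delta_a(u))$ occur at the $m$ largest values of $\Delta_a(u)$. Lemma 2(a) gives
$$\mathbb E_f\,T\big((N_u(2\Delta_a(u)))_a\big)\lesssim\tau\,T\big((d(\Delta_a(u)))_a\big).$$
Bound $d(\Delta_a(u))$ by the sum of the four corresponding values of $d(\delta_a)$. The points $u+\bar\varepsilon_a$ contribute at most
$$\sum_{a\in H}d(\delta_a(u+\varepsilon_a))+T\big((d(\delta_a(u+\varepsilon_0)))_a\big)$$
to $T$. After a shift of the integration variable in each summand, (7) shows that each of these two parts integrates to at most $G$. The other three points are handled in the same way. So the second term contributes $O(\tau G)$.

Substituting both estimates into (8) proves the lemma. ∎

## Appendix D: Proof of Lemma 4

A unique game is a bipartite graph with an alphabet $[q]$ and a bijection $\pi$ of $[q]$ on each edge $(w,w')$. An assignment $\ell$ satisfies the edge if $\ell(w')=\pi(\ell(w))$. The UGC states that for every $\epsilon>0$ there is a $q$ for which it is NP-hard to distinguish games of value at least $1-\epsilon$ from games of value at most $\epsilon$.

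For a function on a Boolean cube, the *influence* of a bit is the probability that flipping it changes the value. We use the following consequence of [16]. For all $J,\gamma'>0$ there is a $t>0$, independent of the dimension, such that every Boolean function with variance at least $\gamma'$ and total influence at most $J$ has a bit of influence at least $t$.

**Construction.** Identify $\Omega$ with $\{0,1\}^b$. Create a variable for every triple $(w,a,\varpi)$, where $w$ is a vertex of the game, $a\in\mathcal V$ and $\varpi\in\Omega^q$. A labeling is then a family of functions $f_{w,a}$ on $\Omega^q$.

Below, $\varpi$ is uniform, $(w,w')$ is a uniform edge, and a single $w$ is a random endpoint of a uniform edge. The permutations $\pi_{\mathbf c,a}$ act on each coordinate. The energy is $E_1+\beta E_2+KE_3$, where
$$E_1=\mathbb E\Big[\sum_a\theta_a(f_{w,a}(\varpi))+\sum_{\mathbf c}\theta_{\mathbf c}\big((f_{w,a}(\pi_{\mathbf c,a}\varpi))_{a\in\mathbf c}\big)\Big],$$
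$$E_2=\sum_a\sum_{i=1}^{bq}\mathbb E\,\phi\big(f_{w,a}(\varpi)-f_{w,a}(\varpi^{\oplus i})\big),\qquad E_3=\sum_a\mathbb E\,\phi\big(f_{w,a}(\varpi)-f_{w',a}(\varpi^\pi)\big).$$
Here $\varpi^{\oplus i}$ is $\varpi$ with bit $i$ flipped, and $(\varpi^\pi)_{\pi(j)}=\varpi_j$.

We choose the constants in the following order:

1. $\beta=\eta/(2|\mathcal V|bM)$, and a small $\gamma>0$.
2. $J=8\,\mathrm{OPT}/(\beta\gamma)$, and $t$ as above for $J$ and $\gamma'=\gamma/h$.
3. $K=16\,\mathrm{OPT}/(\gamma t)$.
4. $\epsilon$ smaller than both $\eta/(2K|\mathcal V|M)$ and $(\gamma/2)(t/2J)^2$.

We may take all of them, and $\eta$, to be rational.

**Completeness.** Let $\ell$ satisfy at least a $1-\epsilon$ fraction of the edges, and set $f_{w,a}(\varpi)=\lambda_a(\varpi_{\ell(w)})$. The unary and clique parts of $E_1$ are $U^\circ$ and $P^\circ$. Moreover, $E_2\le|\mathcal V|bM$ and $E_3\le|\mathcal V|M\epsilon$. So the total clique cost is at most $P^\circ+\eta$.

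**Soundness.** Let the game have value at most $\epsilon$, and consider a labeling of energy at most $\mathrm{OPT}$. Call $f_{w,a}$ *loose* if it differs from every constant on more than a $\gamma$ fraction of its inputs. In that case the indicator of its most frequent label has variance at least $\gamma/h$. The influences of this indicator are at most those of $f_{w,a}$.

Suppose that for some $a$ the function $f_{w,a}$ is loose with probability more than $\gamma$. Then more than a $\gamma$ fraction of the edges have a loose endpoint. Since $\phi\ge1$ on non-zero integers, Markov's inequality gives two bounds:

- at most a $\gamma/4$ fraction of the edges have an endpoint of total influence above $J$;
- on at most a $\gamma/4$ fraction of the edges, the two functions compared in $E_3$ disagree with probability above $t/4$.

At least a $\gamma/2$ fraction of the edges have a loose endpoint and avoid both events. On such an edge, one endpoint has a bit of influence at least $t$. The matching bit at the other endpoint has influence at least $t/2$.

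Assign to each vertex a random coordinate among those that contain a bit of influence at least $t/2$, if there is one. At the endpoints of the edges above, there are at most $2J/t$ such coordinates. The assignment therefore satisfies an expected fraction of at least $(\gamma/2)(t/2J)^2>\epsilon$ of the edges, a contradiction.

Hence, with probability at least $1-|\mathcal V|\gamma$ over $w$, no $f_{w,a}$ is loose. For such a $w$, the nearest constants form a labeling of the gap instance, which costs at least $\mathrm{OPT}$. Every argument of $f_{w,a}$ in $E_1$ is uniformly distributed. So replacing the functions by these constants changes the contribution of $w$ by $O(\gamma)$, with a constant that depends only on the gap instance. For small $\gamma$ we obtain $E_1\ge\mathrm{OPT}-\eta$.

**General $m$ and Unit Data Weights.** Scale the energy so that all data weights are integers. They are polynomially bounded. Replace each variable by sufficiently many copies, at least $2m$. Tie the copies together with overlapping cliques of size $2m$ whose weight exceeds the scaled value of $\mathrm{OPT}$. A labeling that separates two copies then costs more than this value.

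Replace a data term of integer weight by that many unit terms on distinct copies. Replace each original clique by one containing $m$ copies of each member, and divide its weight by $m$. When the copies agree, the unary and clique costs are unchanged. ∎

## Appendix E: Proof of Lemma 5

For a bounded function $g$, the geometric distribution satisfies
$$\mathbb E\,g(y+e_j)=(1+1/n_j)\,\mathbb E\big[g(y)\mathbf 1[y_j\ge1]\big].\tag{10}$$
Note that $n_j\ge1$. Define the test functions
$$\psi_j(t)=2^{-j}\,t\cdot\mathbf 1[|t|\le8\cdot2^j].$$
Summing a geometric series shows that $\sum_j|\psi_j(t)|\le16$ for every $t$.

Let $(t_z)$ be any bounded integer labeling. Call a cell *cut* if $t$ is not constant on it, and *uncut* otherwise. Let $\chi(\sigma,y)$ be the indicator that $\operatorname{cell}(\sigma,y)$ is uncut, and let $q=1-\mathbb E\chi$. Put
$$g_j(\sigma,y)=\sigma_j\,\chi(\sigma,y)\,\psi_j(t_{\sigma y}),\qquad\Phi=\sum_j\mathbb E\big[g_j(\sigma,y+e_j)-g_j(\sigma,y)\big].$$

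**Upper Bound on $\Phi$.** Fix $\sigma$. The $j$-th difference vanishes if the cells at $y$ and $y+e_j$ are both cut or both uncut. Two cases remain.

*Case I: only the cell at $y$ is cut.* The cells at $y+e_i$ and $y+e_j$ share the variable $\sigma(y+e_i+e_j)$. Hence all the uncut cells among those at $y+e_1,\dots,y+e_k$ carry the same label $t^*$. These differences sum to at most $\sum_j|\psi_j(t^*)|\le16$. This case contributes at most $16q$.

*Case II: only the cell at $y+e_j$ is cut.* Then $t_{\sigma y}=t_{\sigma(y+e_j)}$, so the difference is at most
$$\big(1-\chi(\sigma,y+e_j)\big)\,\big|\psi_j(t_{\sigma(y+e_j)})\big|.$$
By (10), this case contributes at most $2\,\mathbb E\big[(1-\chi)\sum_j|\psi_j(t_z)|\big]\le32q$.

Thus $\Phi\le48q$.

**Lower Bound on $\Phi$.** By (10),
$$\Phi=\sum_j\mathbb E\Big[g_j(\sigma,y)\Big(\frac{\mathbf 1[y_j\ge1]}{n_j}-\mathbf 1[y_j=0]\Big)\Big].$$
Deleting the factor $\chi$ from every $g_j$ changes this sum by at most $16q$. After the deletion, the terms with $y_j=0$ cancel, because $z$ does not then depend on $\sigma_j$. Using $1/n_j=4^j/n$ and $\Phi\le48q$, we obtain
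$$64nq\ \ge\ \mathbb E\sum_j\operatorname{sgn}(z_j)\,2^j\,t_z\,\mathbf 1[|t_z|\le8\cdot2^j]\ \ge\ \mathbb E\Big[I_zt_z-\tfrac14t_z^2\,\mathbf 1[|t_z|>16]\Big].\tag{11}$$
For the last step, note that the powers $2^j$ below $|t_z|/8$ sum to at most $|t_z|/4$. There are no such powers with $j\geq 1$ when $|t_z|\le16$.

**The Integral Optimum.** Given a labeling $\mathbf x$, apply (11) to $t_z=\lfloor x_z/M+\xi\rfloor$ with one uniform $\xi\in[0,1)$. We use three facts:

- $\mathbb E_\xi t_z=x_z/M$;
- $t_z^2\le2(x_z/M)^2$ whenever $|t_z|>16$;
- a cell on which $\mathbf x$ has range $r$ is cut with probability at most $\min\{1,r/M\}\le\phi(r)/M$.

Averaging (11) over $\xi$ shows that the clique part of (4) is at least $\mathbb E[2I_zx_z/M-(x_z/M)^2]$. Adding the data terms gives $E(\mathbf x)\ge\mathbb EI_z^2$, which is the energy of the all-zero labeling.

**Truncation.** Let $L$ be a large power of two. Keep only the terms of (4) with $\|y\|_1<L$, and only the variables with $\|z\|_1\le L$. For fixed $k$, the discarded terms are bounded and have probability exponentially small in $L$. Hence
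$$\mathrm{OPT}\ge\mathbb EI_z^2-o(1/L).$$

**The Fractional Solution.** Let $|\Omega|=L$. For each $j$, let $\lambda_z$ take the value $\operatorname{sgn}(z_j)2^jM$ on $|z_j|$ points of $\Omega$, and let it be zero on the remaining points.

In a retained cell, $\lambda_{\sigma y}$ has at least one zero. Choose the permutations so that all the maps of the cell agree everywhere except at one such point. Then $P^\circ\le128n/L$.

For the data terms,
$$U^\circ=\mathbb E\Big[I_z^2+\frac1L\sum_j4^jy_j-\frac2L\,I_z\sum_j2^jz_j\Big]+o(1/L).$$
We have $\mathbb E\sum_j4^jy_j=kn$. The signs are independent, so also $\mathbb E[I_z\sum_j2^jz_j]=kn$. Thus
$$U^\circ=\mathbb EI_z^2-kn/L+o(1/L).$$
For large $L$, it follows that $\mathrm{OPT}-U^\circ>\frac{k}{129}P^\circ$. ∎

## Appendix F: Proof of Lemma 6

**The Fractional Solution.** Let $\Omega=\{0,\dots,W-1\}$, and let $\lambda_t(\varpi)$ be $t-2W-\varpi$ clamped to $[0,W]$. Then $U^\circ=0$.

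On the first family of edges, use identity permutations. For each $\varpi$ the labels rise in $W$ unit steps, so these edges cost $W$ in total.

On an edge $(t,t+g)$ of the second family, pair $\varpi$ at $t$ with $(\varpi+g)\bmod W$ at $t+g$. The two labels differ with probability at most $g/W$. Hence
$$P^\circ\le W+6W\sum_{g=1}^{6W}\frac{R}{Wg^2}\cdot\frac{Mg}{W}\lesssim W+\frac{M^{3/2}\log2M}{W}\lesssim\frac M\tau.$$

**The Integral Optimum.** Consider a labeling of energy less than $M$. Its first $2W$ labels are $0$, its last $2W$ labels are $W$, and consecutive labels differ by less than $R$.

Fix an integer $0\le i<\lfloor W/2R\rfloor$. Call a variable *low* if its label is at most $2iR$, *high* if its label is at least $2(i+1)R$, and *middle* otherwise. For a power of two $r$, call a window of $3r$ consecutive variables *mixed* if it has at least $r$ low and at least $r$ high variables. The whole sequence is mixed, with $r=2W$.

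Take a mixed window with the smallest $r$. We claim that it has at least $r/2$ middle variables.

*Case I: $r=1$.* A low and a high variable cannot be consecutive, so the variable between them is middle.

*Case II: $r\ge2$.* One half of the window has at least $r/2$ low variables, and one half has at least $r/2$ high variables. Neither half is mixed, so the latter half has fewer than $r/2$ low variables. Slide a window of length $3r/2$ from the former half to the latter. At some position it has exactly $r/2$ low variables. It is not mixed, so it has fewer than $r/2$ high variables, and therefore more than $r/2$ middle ones.

This proves the claim. Every middle label is at distance at least $R$ from all low labels or from all high labels. So every middle variable of the window lies on at least $r$ edges of the second family that have distance cost $M$ and weight at least $R/(9Wr^2)$. Summing over the middle variables gives at least $RM/(18W)$.

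A variable is middle for at most one $i$, so each edge is counted at most twice when we sum over $i$. For large $M$ we have $W\ge2R$, and the energy is at least
$$\frac12\Big\lfloor\frac W{2R}\Big\rfloor\frac{RM}{18W}\ge\frac M{144}.\qquad∎$$
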